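# Centroid-Based Policy Teaching Can Take Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy teaching, an interested party guesses an agent's reward, offers incentives suited to the guess, and discards every reward that is inconsistent with the agent's response. Zhang and Parkes (2008) state that guessing the centroid of the remaining rewards ends this process within $O(n\log(R_{max}/\delta))$ rounds on $n$ states. We show that this bound is false. With two actions and a constant discount factor, reward bound and slack, the centroid strategy can take $2^{\Omega(n)}$ rounds, however the incentive for each guess is chosen. The same holds with high probability for the average of $\Theta(n)$ uniform samples. The example uses exponentially long numbers, and we prove that any such example must. For fixed rational discount and small slack, and numbers of $L$ bits with $L$ above a fixed polynomial in $n$, the worst case of the centroid strategy is $\min\{2^n,L\}^{\Theta(1)}$ rounds.

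## Introduction

A retailer who tries out a discount, or a site that tries out a reward for contributions, learns more than whether the offer worked. The response also says something about preferences that have no bearing on the goal. It seems harmless to keep this evidence, since all of it is true.

The active indirect elicitation method of Zhang and Parkes (2008) keeps all of it. The method maintains the polytope of rewards that are consistent with the observed policies and can be taught the target policy. If the guess is the centroid, each failure removes at least a $1/e$ fraction of the polytope's volume. From this the authors conclude that $n\log_b(R_{max}/\delta)$ rounds suffice (their Theorem 4). Here $b=1/(1-1/e)$ and $\delta=\epsilon(1-\gamma)/(2\gamma)$, for slack $\epsilon$ and discount factor $\gamma$. They give a similar bound for a sampled centroid (their Theorem 5).

The volume does shrink as claimed, but nothing keeps it from becoming arbitrarily small before the process ends. We show that the gap cannot be closed: **both theorems fail by an exponential factor**. Our agent is truthful and never indifferent, its reward and environment are fixed, and every polytope has positive volume.

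In our example, many reward coordinates are already known to far greater accuracy than teaching requires. Each failure confines them to a smaller simplex, whose size depends on the coordinates that matter. The volume of this simplex drags the centroid to a new wrong guess. The main work is to make a single Markov Decision Process (MDP) produce exponentially many such observations, whichever incentives are chosen.

We also prove two upper bounds for the unmodified centroid strategy. One is singly exponential in $n$. The other recovers the original leading term, plus a term polynomial in $n$ and the bit length of the environment. Together with the example, they determine the strategy's worst case up to a polynomial. Our lower bound concerns these guessing strategies only. It is not a lower bound for policy teaching itself.

### Related work

Zhang, Parkes, and Chen (2009) later gave conditions for logarithmic convergence. As we understand it, their analysis relaxes the cuts so that a neighborhood of the true reward survives. We make no claim against such modified algorithms.

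Thin directions are known to mislead the centroid. Lobel, Paes Leme, and Vladu (2017) show that it can make $\Omega(n^2\log(1/(\epsilon\sqrt n)))$ mistakes in multidimensional binary search. Bansal et al. (2018) show that it is not competitive for chasing nested convex bodies. In both models an adversary supplies a new direction or body in each round. Likewise, the $\Omega(n\log(1/\epsilon))$ bound of Amin, Jiang, and Singh (2017) for repeated inverse reinforcement learning (IRL) lets nature change the task. We know of no earlier counterexample for policy teaching in a fixed MDP.

Our sequence of wrong guesses resembles the classical bad example for Kelley's method (Nesterov 2004). Simulating circuits by MDPs goes back to Papadimitriou and Tsitsiklis (1987), and our codewords form an arithmetic code (Peterson and Weldon 1972).

Our second upper bound rests on the stability of a polytope's centroid. Walkup and Wets (1969) proved Lipschitz stability of the polytope itself, and Salas and Svensson (2023) studied continuity of its uniform measure. We need an explicit constant for the centroid, which we give in terms of a condition number used by Brunsch and Röglin (2013).

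## The Model

An agent plans in an MDP $\{S,A,R,P,\gamma\}$ with $n=|S|$ states, finitely many actions, and a reward $R:S\to[-R_{max},R_{max}]$. Given an incentive $\Delta:S\to\mathbb R$, it follows an optimal policy for $R+\Delta$. The interested party knows everything except $R$, observes the whole policy, and wants to induce a target $\pi_T$. We write $R\in\mathrm{IRL}^\pi$ if $\pi$ is optimal for $R$. Equivalently, $(P_\pi-P_a)(I-\gamma P_\pi)^{-1}R\ge0$ for all $a$ (Ng and Russell 2000).

**Definition 1.** An incentive $\Delta\ge0$ is *admissible* if its expected discounted cost under $\pi_T$, from the start state, is at most $D_{max}$. It is *valid for $R$* with slack $\epsilon$ if, in addition,
$$\big((P_{\pi_T}-P_a)(I-\gamma P_{\pi_T})^{-1}(R+\Delta)\big)(s)\ge\epsilon\qquad\text{for all } s \text{ and all } a\ne\pi_T(s).$$
A reward is *teachable* if some incentive is valid for it.

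**Algorithm 1** (Zhang and Parkes 2008). Let $\pi$ be the agent's policy without incentives. Let $B^0$ be the set of teachable rewards in $\mathrm{IRL}^\pi\cap[-R_{max},R_{max}]^n$. For $t=0,1,\dots$:

1. If $B^t$ is empty, stop. Otherwise pick $\widehat R\in B^t$ and an incentive $\Delta$ valid for $\widehat R$.
2. Offer $\Delta$ and observe the agent's policy $\pi'$. If $\pi'=\pi_T$, stop.
3. Otherwise the round *fails*. Set $B^{t+1}=\{R\in B^t:R+\Delta\in\mathrm{IRL}^{\pi'}\}$.

**Definition 2.** The *centroid strategy* picks the centroid $\mathrm{cg}(B^t)$, taken within the affine hull of $B^t$. The *$N$-sample strategy* picks the average of $N$ independent uniform points of $B^t$. Either strategy may use any valid incentive.

We use three classical facts about convex bodies in $\mathbb R^n$, writing $|K|$ for volume.

- Every halfspace containing $\mathrm{cg}(K)$ contains at least a $1/e$ fraction of $K$ (Grünbaum 1960).
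- The distance from $\mathrm{cg}(K)$ to a supporting hyperplane is at least $1/(n+1)$ of the width of $K$ normal to that hyperplane (Schneider 2014).
- Ruzsa's triangle inequality holds: $|K_2|\,|K_1-K_3|\le|K_1-K_2|\,|K_2-K_3|$ (see Tao 2008).

## The case with unrestricted precision

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and all integers $n,H$ with $2\le H\le2^{cn}$, there is an instance with $n$ states, two actions, $R_{max}=1/2$ and $D_{max}>0$ such that:*

*(a) The centroid strategy fails in each of its first $H$ rounds, whichever valid incentives it uses. Throughout, $B^t$ has positive volume and the agent's optimal policy is unique.*

*(b) The $N$-sample strategy fails in all these rounds with probability at least $1-Hne^{-cN}$, whichever valid incentives it uses.*

*(c) All rewards within $\ell_\infty$ distance $c$ of the true reward obey the bound $R_{max}$, and one incentive is valid for all of them with slack $\epsilon_0$.*

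*(d) For fixed rational $\gamma$ and $\epsilon$, the numbers in the instance are rationals of $(nH)^{O(1)}$ bits.*

The bounds claimed by Zhang and Parkes are $O(n)$ for these parameters. Taking $H=2^{\Theta(n)}$ refutes them, with $N=\Theta(n)$ in the sampled case. Taking $H$ to be any fixed power of $n$ gives that many failures on instances of polynomial size.

### Programming the agent

The actions are $0$ and $1$, and the target takes action $0$ everywhere. A state is *active* under $\pi$ if $\pi(s)=1$. Its *advantage* is $Q^\pi(s,1)-Q^\pi(s,0)$. A policy is optimal exactly when its advantages are nonnegative at active states and nonpositive elsewhere. It is uniquely optimal if all these signs are strict.

Our first lemma lets us prescribe the advantages by a matrix $C$. Say that $s$ *draws on* $s'$ if there is a chain $s=s_0,\dots,s_l=s'$, with $l\ge1$, whose entries $C(s_{i-1},s_i)$ are all nonzero and whose last entry is negative.

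**Lemma 1.** *Let $C$ be a square matrix with absolute row sums at most $\gamma/3$. Let $\mathsf o$ be an index that draws on nothing. There are two-action transitions on the indices of $C$ such that:*

*(i) Action $0$ leads from $s$ only to $\mathsf o$ and to states on which $s$ draws.*

*(ii) Suppose $\pi(\mathsf o)=0$. For a total reward $R'$, put $r=R'-R'(\mathsf o)$. The vector of advantages is $Cz$, where $z$ is the unique solution of*
$$z(s)=r(s)+\pi(s)\,(Cz)(s).\tag{1}$$
*Moreover $\|z\|_\infty\le\frac32\|r\|_\infty$ and $\|Cz\|_\infty\le\frac12\|r\|_\infty$.*

*Proof.* Write $C=C^+-C^-$ and $|C|=C^++C^-$ entrywise. Put
$$J_0=\sum_{i\ge0}|C|^iC^-,\qquad J_1=C^++2C^-J_0 .$$
Both matrices are nonnegative, with row sums at most $\gamma/2$. Since $J_0=C^-+|C|J_0$, we have $J_1-J_0=C(I-J_0)$. Let action $a$ move according to $J_a/\gamma$, with the remaining probability going to $\mathsf o$. This gives (i).

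Subtracting a constant from the reward changes no advantage, so let $V$ be the value of $\pi$ for $r$. By (i), $V(\mathsf o)=0$, and hence $\gamma P_aV=J_aV$. With $z=(I-J_0)V$, the advantages are $(J_1-J_0)V=Cz$, and the Bellman equation for $\pi$ becomes (1). Uniqueness and the norm bounds follow from $\|C\|_\infty\le1/3$. ∎

Next we choose the wrong guesses. Put $k=8\lceil\log_2H\rceil$ and $d=2k$. We identify binary vectors with their supports.

**Lemma 2.** *There is an integer $\mu\ge1$ with $H\mu<2^k$ for which the following holds. For $0\le t\le H$, let $\sigma_t\in\{0,1\}^d$ list the $k$ bits of $t\mu$ followed by their complements. Then $|\sigma_t|=d/2$, and $|\sigma_t\setminus\sigma_{t'}|\ge d/16$ whenever $t\ne t'$.*

*Proof.* The quantity $|\sigma_t\setminus\sigma_{t'}|$ is the Hamming distance between $t\mu$ and $t'\mu$. If it is at most $k/8$, then $|t-t'|\mu$ is a signed sum of at most $k/8$ of the numbers $2^0,\dots,2^{k-1}$. The number of such sums is at most
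$$\sum_{i\le k/8}\binom ki2^i\le16^{k/8}(9/8)^k\le42^{k/8}.$$
Since $H\le2^{k/8}$, this excludes at most $84^{k/8}$ values of $\mu$. There are $128^{k/8}-1$ candidates with $1\le\mu<2^{7k/8}$, so one remains. ∎

Define the scales $\eta_t=4^{-t\mu-1}$ and the linear forms
$$F_t(u,x)=2u-\frac1d\sum_{j=1}^d\big(x_j+\sigma_{tj}(u-2x_j)\big).$$
For $x\in[0,u]^d$ we have $F_t=2u-\|x-u\sigma_t\|_1/d\in[u,2u]$. Thus $F_t$ peaks at $x=u\sigma_t$, and $\eta_tF_t$ is nonincreasing in $t$.

A *circuit* is a sequence of gates. Gate $s$ has a linear form $\phi_s$ in the inputs and the earlier outputs, and it outputs $\phi_s^+=\max(\phi_s,0)$.

**Lemma 3.** *There is a circuit with $7k+1$ gates and inputs $u\in\mathbb R$, $x,p\in\mathbb R^d$, $y\in\mathbb R^m$, in which no $p_j$ has a negative coefficient, with the following property. For each $t<H$, on the cone*
$$U_t=\{u>0,\ x\in[0,u]^d,\ |p_j-(1+2\sigma_{tj})u|\le u/2\text{ for all }j\},$$
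*the last gate's form equals $\sum_iy_i-\eta_{t+1}F_{t+1}$. Every other gate has $|\phi_s|\ge u/2$ there, with a sign that depends only on $s$ and $t$.*

*Proof.* Write constants as multiples of $u$, and scale to $u=1$. We use two devices:

- A *threshold*: if $|f|\ge\frac12$, then $(2f+\frac12)^+-(2f-\frac12)^+$ is the indicator of $f>0$.
- A *product*: if $f\in[0,1]$ and $\iota\in\{0,1\}$, then $(f-2+3\iota)^+-\iota=\iota f$.

In both, each form has magnitude at least $\frac12$, and its sign is determined by the bit involved.

Thresholds on $p_j-2$ for $j\le k$ give the bits of $t\mu$, so $(t+1)\mu$ is available as a linear form. Extract its bits from the top down. If $f$ is what remains after removing the higher bits, then bit $\iota_i$ is the threshold of $f-2^i+\frac12$.

Next, $d$ products give the terms $\sigma_{t+1,j}x_j$, and hence $F_{t+1}$. Starting from $f=F_{t+1}/4$, replace $f$ by $f-(1-4^{-2^i})\iota_if$ for $i=0,\dots,k-1$. This takes $k$ products and yields $\eta_{t+1}F_{t+1}$. The last gate subtracts this from $\sum_iy_i$. ∎

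### The environment

Set
$$\lambda=\gamma/100,\qquad\alpha=\lambda/400,\qquad\epsilon_0=\lambda^2\alpha/1200.$$
We specify $C$ by giving each state's *form* $(Cz)(s)$. The norm of a form is the sum of the absolute values of its coefficients in $z$.

**Inputs.** These are $\mathsf o$, $\mathsf u$, the states $\mathsf x_j,\mathsf p_j$ for $j\le d$, and the states $\mathsf y_i$ for $i\le m$. Write
$$u=-z(\mathsf u),\quad x_j=-z(\mathsf x_j),\quad y_i=-z(\mathsf y_i),\quad p_j=z(\mathsf p_j).$$
Every input has form $-\lambda u$.

**Gates.** There are $d$ *loop gates* $\mathsf g_j$, a *switch* $\mathsf w$, and one *logic gate* for each gate of Lemma 3. Put
$$q_j=p_j-x_j-(2+2\alpha)u,\qquad g=\frac1{\lambda d}\sum_jz(\mathsf g_j),\qquad h=\frac{z(\mathsf w)}{\lambda^2}-g+\frac u{50}.$$

| Gate | Form |
|---|---|
| loop gate $\mathsf g_j$ | $\lambda(q_j+\lambda g)$ |
| switch $\mathsf w$ | $\lambda^2(g-u/50)$ |
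| logic gate $s$ | $\lambda^3(\kappa_s\phi_s-h)$ |

In $\phi_s$, the output of an earlier gate $s'$ is read as $z(s')/(\lambda^3\kappa_{s'})$. In circuit order, we let $\kappa_s\le1$ be the largest power of two for which $\kappa_s\phi_s$ has norm at most $10^{-3}$.

The term $h$ keeps the circuit off under the target policy. When a wrong guess overpays the agent, the loop gates and the switch become active, $h$ vanishes, and the circuit runs.

Put
$$\kappa=\min_s\kappa_s,\qquad\xi=\epsilon\lambda^3\kappa\,\eta_H/n^2.$$

**Monitors.** These states appear in no form.

- For each $j$, a lower and an upper *price monitor* have forms
$$\lambda^2\Big(\frac{u+2x_j-p_j}{200}-g\Big),\qquad\lambda^2\Big(\frac{p_j-2x_j-(1+2\alpha)u}{200}-g\Big).$$
- For each $j$, two *sign monitors* have forms $-\lambda p_j$ and $-\lambda(p_j+\xi^2u)$.
- A *range monitor* has form $\lambda(\psi/\|\psi\|-p_1)$. There is one for each $\psi$ in the following list, where $s$ ranges over all gates:
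$$-x_j,\quad x_j-u,\quad-y_i,\quad\textstyle\sum_iy_i-\eta_0F_0,\quad z(s),\quad-z(s)-\xi u .$$

Every form has norm at most $6\lambda\le\gamma/3$, and the inputs draw on nothing. So Lemma 1 applies. All policies considered below are inactive at the inputs.

**Start state and budget.** Call the gates, and the inputs other than the $\mathsf p_j$, *protected*. Only monitors give a negative coefficient to any $p_j$, and no form mentions a monitor. By Lemma 1(i), the target policy therefore never leaves the protected states.

Let $\zeta=\gamma(1-\gamma)\xi/(16n)$. Let $\nu$ spread mass $1-\zeta$ evenly over the protected states and mass $\zeta$ evenly over the others. Add a start state with no incoming transitions. With probability $\frac12$, either action at the start moves according to $\nu$. Otherwise action $0$ moves to $\mathsf o$ and action $1$ moves to $\mathsf u$. The advantage at the start is then $-\gamma u/2$.

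Set $D_{max}=4\zeta/(1-\gamma)=\gamma\xi/(4n)$. Any incentive supported on the $\mathsf p_j$, with values in $[0,4]$, is admissible. Each protected state has discounted occupancy at least $\gamma/(4n)$, so an admissible incentive pays at most $\xi$ there.

There are $2m+O(k)$ states. We reach exactly $n$ by choosing $m$ and duplicating at most one monitor. Since $k\le16cn$, a small enough $c$ ensures $m\ge80d/\alpha$. We also take $c\le\min\{\epsilon_0,\alpha^2\}$.

### Locating the centroid

For a reward $R$, put $\bar R=R-R(\mathsf o)$, and evaluate $u,x,y$ at $z=\bar R$. We will trap $B^t$ between two sets.

The *outer set* $O_t$ consists of the rewards $R\in[-\frac12,\frac12]^n$ satisfying
$$0\le x_j\le u,\qquad y_i\ge0,\qquad\sum_iy_i\le\Big(1+\frac1{4m}\Big)\eta_tF_t,$$
$$-\xi^2u\le\bar R(\mathsf p_j)\le0,\qquad-\xi u\le\bar R(s)\le0\ \text{ for every gate }s.$$
These sets have positive volume and decrease with $t$.

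The *inner set* $I_t$ consists of the rewards in $O_t$ satisfying
$$u\ge1-\alpha,\qquad\frac{\|x-u\sigma_t\|_1}{d}\le\frac u{32},\qquad\sum_iy_i\le\Big(1-\frac1{4m}\Big)\eta_tF_t,\tag{2}$$
$$\xi u\le x_j\le(1-\xi)u,\qquad y_i\ge\xi u,\qquad(3\xi^2-\xi)u\le\bar R(s)\le-3\xi^2u\ \text{ for every gate }s.\tag{3}$$

A reward is *near $\sigma_t$* if $u\ge1-\alpha$ and $\|x-\sigma_t\|_\infty\le\alpha$.

**Lemma 4.** *Let $B$ be convex with $I_t\subseteq B\subseteq O_t$. Then $B$ has positive volume, and $\mathrm{cg}(B)$ is near $\sigma_t$. The average of $N$ independent uniform points of $B$ is near $\sigma_t$ with probability at least $1-ne^{-\alpha^2N}$.*

*Proof.* Draw $R$ uniformly from $O_t$. The defining inequalities place all input and gate rewards between $R(\mathsf u)$ and $R(\mathsf o)$. So the box constrains only these two rewards and the free rewards of the monitors and the start.

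Given $u$, the reward $R(\mathsf o)$ ranges over an interval of length $1-u$. The remaining input and gate coordinates of $\bar R$ range over $u$ times a fixed polytope of dimension $D\ge m$. Thus $u$ has density proportional to $(1-u)u^D$, and
$$\mathbb E(1-u)=2/(D+3)\le\alpha/40.$$

Put $v_j=|x_j/u-\sigma_{tj}|$. Integrating out the simplex containing $y$ shows that $v\in[0,1]^d$ has density proportional to $(2-\frac1d\sum_jv_j)^m$. Given the other coordinates of $v$, the density of $v_j$ has logarithmic derivative in $[-m/d,-m/(2d)]$. This density is therefore at most $2m/d\le m$. Also, $v_j$ is stochastically dominated by an exponential variable of mean $2d/m$, so $\mathbb Ev_j\le\alpha/40$.

By Markov's inequality, the first two conditions in (2) fail with probabilities at most $1/40$ and $\alpha$. The third holds with probability at least $(1-\frac1{2m})^m\ge\frac12$.

The conditions in (3) on a single $x_j$, $y_i$ or gate fail with probabilities at most $2m\xi$, $m\xi/\eta_H$ and $6\xi$, respectively. These sum to at most $n^2\xi/\eta_H\le\epsilon$. Hence $|I_t|\ge|O_t|/4$.

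It follows that a nonnegative function has mean on $B$ at most four times its mean on $O_t$. Since $|x_j-\sigma_{tj}|\le v_j+1-u$, each of the $d+1$ quantities $1-u$ and $|x_j-\sigma_{tj}|$ has mean at most $\alpha/5$ on $B$. They are affine on $O_t$, with values in $[0,1]$. This proves the claim for the centroid. Hoeffding's inequality and a union bound prove it for the average. ∎

### Following the elicitation

For $R\in O_0$ and an admissible $\Delta$, define the *clean vector* to equal $\bar R$ at the protected inputs, $\Delta(\mathsf p_j)$ at $\mathsf p_j$, and zero elsewhere. *Clean advantages* are computed by using this vector as $r$ in (1).

On inputs and gates, the clean vector is within $2\xi$ of the actual vector $r=(R+\Delta)-(R+\Delta)(\mathsf o)$. Rewards at the monitors and the start affect no advantage. Lemma 1(ii) and linearity therefore give:

> (∗) Under a fixed policy, every advantage is within $\xi$ of its clean value.

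**Lemma 5.** *Let $R\in I_t$ for some $t\le H$. Some admissible incentive makes every advantage under $\pi_T$ at most $-2\epsilon_0$.*

*Proof.* Pay $\Delta(\mathsf p_j)=(1+\alpha)u+2x_j\le4$, and nothing elsewhere. Under $\pi_T$, the clean vector is its own solution of (1), so $g=0$ and $h=u/50$. The clean advantages satisfy these bounds:

| States | Upper bound |
|---|---|
| loop gates | $-\lambda\alpha u$ |
| switch | $-\lambda^2u/50$ |
| logic gates | $\lambda^3(4/1000-u/50)$ |
| price monitors | $-\lambda^2\alpha u/200$ |
| all other states | $-\lambda u$ |

Each bound is at most $-3\epsilon_0$. Apply (∗) with $\xi\le\epsilon_0$. ∎

Choose the true reward $R^*$ in the interior of $I_H$, with $R^*(\mathsf o)=-R^*(\mathsf u)=\frac12-\frac\alpha4$ and with zero reward at the monitors and the start.

**Lemma 6.** *The agent's initial policy is unique, and $\bigcup_{t\le H}I_t\subseteq B^0\subseteq O_0$.*

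*Proof.* Let $\pi$ be active exactly at the lower price monitors and at the sign monitors with form $-\lambda p_j$. With no incentive, $z=\bar R$ at all inputs and gates under $\pi$.

Let $R\in I_t$. The clean values are $p=0$, $g=0$ and $h=u/50$. The lower price monitors have clean advantage at least $\lambda^2u/200$. The inputs, start, gates and upper price monitors have clean advantage at most $-\lambda^3/100$. By (∗), all these signs are strictly correct.

We evaluate the remaining monitors exactly. The sign monitors have correct signs because $-\xi^2u\le\bar R(\mathsf p_j)\le0$, and these inequalities are strict for $R^*$. For each range monitor, (2) and (3) give $\psi/\|\psi\|<-\xi^2u\le\bar R(\mathsf p_1)$.

So $\pi$ is optimal for $R$, and uniquely optimal for $R^*$. Together with Lemma 5, this gives $I_t\subseteq B^0$.

Conversely, let $R\in B^0$. The sign monitors force $-\xi^2u\le\bar R(\mathsf p_j)\le0$. The range monitors then force every $\psi\le0$. Hence $R\in O_0$. ∎

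**Lemma 7.** *Let $t<H$, and suppose $\bigcup_{t'\ge t}I_{t'}\subseteq B^t\subseteq O_t$. If the guess is near $\sigma_t$, then for every valid incentive the agent has a unique optimal policy, the round fails, and*
$$\bigcup_{t'\ge t+1}I_{t'}\subseteq B^{t+1}\subseteq O_{t+1}.$$

*Proof.* **The payments encode $\sigma_t$.** Write $p_j=\Delta(\mathsf p_j)$. Under $\pi_T$, the price monitors have negative advantages for $\widehat R+\Delta$. By (∗) and $200\xi/\lambda^2\le\alpha$,
$$\hat u+2\hat x_j-\alpha\le p_j\le(1+2\alpha)\hat u+2\hat x_j+\alpha .$$
Since the guess is near $\sigma_t$, it follows that
$$|p_j-1-2\sigma_{tj}|\le5\alpha.\tag{4}$$

**The proposed response.** Let $\pi'$ be active exactly at:

- the loop gates $\mathsf g_j$ with $j\in\sigma_t$;
- the switch;
- the logic gates, other than the last, whose circuit forms are positive on $U_t$.

For any vector $r$ that is zero at the gates, equation (1) under $\pi'$ gives
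$$h=0,\qquad\Big(1-\frac\lambda2\Big)g=\frac1d\sum_{j\in\sigma_t}q_j.\tag{5}$$
If the inputs lie in $U_t$, induction along the circuit shows that $z(s)/(\lambda^3\kappa_s)$ is the circuit's output at every logic gate before the last. The clean advantage at the last gate is then
$$\lambda^3\kappa_{\rm last}\Big(\sum_iy_i-\eta_{t+1}F_{t+1}\Big).\tag{6}$$
Under the fixed policy $\pi'$, this advantage is linear in $(u,x,y,p)$. As $U_t$ has nonempty interior, (6) holds for all inputs.

**Every reward in a later inner set responds with $\pi'$.** Let $R\in I_{t'}$ with $t'>t$. We compute clean values. By (4) and $1-\alpha\le u\le1$, the inputs lie in $U_t$, and
$$u-x_j-7\alpha\le q_j\le1+7\alpha\quad(j\in\sigma_t),\qquad q_j\le-1+7\alpha\quad(j\notin\sigma_t).$$
Lemma 2 and (2) give
$$\frac1d\sum_{j\in\sigma_t}(u-x_j)\ge\frac{u\,|\sigma_t\setminus\sigma_{t'}|-\|x-u\sigma_{t'}\|_1}{d}\ge\frac u{32}.$$
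So (5) yields $1/40\le g\le1$. We now check each kind of state.

- An active loop gate has advantage at least $\lambda(\lambda/40-7\alpha)=3\lambda\alpha$. An inactive one has advantage at most $-\lambda/2$.
- The switch has advantage at least $\lambda^2/200$.
- Each logic gate before the last has the correct sign, with magnitude at least $\lambda^3\kappa/4$.
- By (2) and the monotonicity of $\eta_tF_t$, expression (6) is at most $-\lambda^3\kappa\eta_H/(8m)$.
- Each price monitor has advantage at most $\lambda^2(4/200-1/40)=-\lambda^2/200$.
- The inputs, the start and the sign monitors have advantage at most $-\lambda/2$.
- The range monitors also have advantage at most $-\lambda/2$. Indeed, $p_1\ge1-5\alpha$, and every $\psi$ in $u,x,y$ alone is nonpositive. Every gate has $0\le z(s)\le2\lambda$, where for logic gates we use $\|z\|_\infty\le6$ from Lemma 1.

All these margins exceed $\xi$. By (∗), $\pi'$ is uniquely optimal for $R+\Delta$. This applies to $R^*\in I_H$, so the agent plays $\pi'\ne\pi_T$. It also shows that $I_{t'}\subseteq B^{t+1}$.

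**The response shrinks the simplex.** Let $R\in B^{t+1}$. Since $R$ is teachable, (∗) at an input state gives $-\lambda u\le-\gamma\epsilon+\xi$. Hence $F_{t+1}\ge u\ge\epsilon$. The last gate is inactive under $\pi'$, so (6) and (∗) give
$$\sum_iy_i-\eta_{t+1}F_{t+1}\le\frac{\xi}{\lambda^3\kappa}=\frac{\epsilon\eta_H}{n^2}\le\frac{\eta_{t+1}F_{t+1}}{4m}.$$
Thus $R\in O_{t+1}$. ∎

*Proof of Theorem 1.* Lemma 6 starts an induction on $t$, and Lemmas 4 and 7 continue it. This proves (a), and a union bound over the rounds proves (b).

For (c), note that $\|R^*\|_\infty=\frac12-\frac\alpha4$ and $c\le\epsilon_0\le\alpha/4$. Changing the reward by at most $c$ changes $r$ by at most $2c$, and hence each advantage by at most $c$. So the incentive that Lemma 5 gives for $R^*$ remains valid with slack $\epsilon_0$.

For (d), we have $k=O(\log H)$. The circuit coefficients, the $\kappa_s$, $\xi$, $\zeta$ and the entries of $C$ have $2^{O(k)}+O(\log n)$ bits, and $R^*$ can be chosen likewise. Computing $J_0=(I-|C|)^{-1}C^-$ and $J_1$ increases the length only polynomially. ∎

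### A matching upper bound

We return to general instances. Put $\delta_*=\epsilon(1-\gamma)^2/2$, which equals $\gamma(1-\gamma)\delta$, and let $Z=[-\delta_*/3,\delta_*/3]^n$. The next lemma is a version of the slack argument of Zhang and Parkes.

**Lemma 8.** *If a round fails, one of the added constraints $\langle w,R\rangle\le\omega$ has $w\ne0$ and $\langle w,\widehat R\rangle\ge\omega+\delta_*\|w\|_1$.*

*Proof.* Evaluate $W=V^{\pi_T}-V^{\pi'}$ at the reward $\widehat R+\Delta$. Validity gives $W\ge\gamma\epsilon$ wherever the two policies differ. Also
$$W=\gamma P_{\pi_T}W+\gamma(P_{\pi_T}-P_{\pi'})V^{\pi'}.$$
At a state $s$ maximizing $W$, this gives $((P_{\pi_T}-P_{\pi'})V^{\pi'})(s)\ge(1-\gamma)\epsilon$. Let $w$ be row $s$ of $(P_{\pi_T}-P_{\pi'})(I-\gamma P_{\pi'})^{-1}$. Then $\|w\|_1\le2/(1-\gamma)$, and $\langle w,R+\Delta\rangle\le0$ is one of the added constraints. ∎

**Theorem 2.** *On every instance, the centroid strategy plays at most $1+e\,2^n\,n\ln(1+3R_{max}/\delta_*)$ rounds.*

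*Proof.* Consider a failed round, with $w$ as in Lemma 8. Let $K=B^t$ and $K'=\{R\in K:\langle w,R-\widehat R\rangle\ge0\}$. If $K$ has positive volume, then $|K'|\ge|K|/e$. Ruzsa's inequality for $K,-K',Z$ gives
$$|K'|\,|K+Z|\le|K+K'|\,|K'+Z|\le2^n|K|\,|K'+Z|.$$
Hence $|K'+Z|\ge|K+Z|/(e2^n)$. If $K$ has zero volume, the same bound follows by thickening $K$ with a centered cube orthogonal to its affine hull and letting the thickness tend to zero.

By Lemma 8, $K'+Z$ and $B^{t+1}+Z$ are disjoint subsets of $K+Z$. So each failure removes at least a $1/(e2^n)$ fraction of $|B^t+Z|$. This volume starts at no more than $(1+3R_{max}/\delta_*)^n|Z|$, and it is at least $|Z|$ while $B^t$ is nonempty. ∎

## The case with bounded precision

The exponential example uses constraints whose slopes $\eta_t$ are doubly exponentially small. We now show that long numbers are unavoidable.

**Definition 3.** A finite set $\mathcal N$ of unit vectors is *$\chi$-conditioned*, for $\chi\ge1$, if the distance from any member to the span of any subset is either zero or at least $1/\chi$. For $\omega\in\mathbb R^{\mathcal N}$, write
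$$K(\omega)=\{R:\langle w,R\rangle\le\omega_w\text{ for all }w\in\mathcal N\}.$$

**Lemma 9.** *Let $\mathcal N\subset\mathbb R^n$ be $\chi$-conditioned, and let $K(\omega)$ and $K(\omega')$ be nonempty and bounded. Then*
$$\|\mathrm{cg}(K(\omega))-\mathrm{cg}(K(\omega'))\|_2\le\Gamma_n\|\omega-\omega'\|_\infty,\qquad\Gamma_n=(4n^2\chi)^n.$$

*Proof.* We induct on $n$. The case $n=0$ is trivial, with $\Gamma_0=1$.

Fix $w\in\mathcal N$, and let $\Pi$ project onto $w^\perp$. A nonempty slice $K(\omega)\cap\{\langle w,R\rangle=\tau\}$ is the translate by $\tau w$ of a polytope in $w^\perp$. For $w'\ne\pm w$, this polytope has normals and right-hand sides
$$\frac{\Pi w'}{\|\Pi w'\|_2},\qquad\frac{\omega_{w'}-\tau\langle w',w\rangle}{\|\Pi w'\|_2}.$$
Where normals coincide, keep the smallest right-hand side.

The new normals are $\chi$-conditioned, since for any subspace $U$ the distance from $\Pi w'$ to $\Pi U$ equals the distance from $w'$ to $U+\mathbb Rw$. Also $\|\Pi w'\|_2\ge1/\chi$. By induction, the centroids of two nonempty slices with parameters $(\omega,\tau)$ and $(\omega',\tau')$ differ by at most
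$$\Lambda\big(\|\omega-\omega'\|_\infty+|\tau-\tau'|\big),\qquad\Lambda=1+\chi\Gamma_{n-1}.\tag{7}$$

Suppose $K=K(\omega)$ has positive volume. Let $K_w$ be a facet with normal $w$, and let $\ell_w$ be the distance from $\mathrm{cg}(K)$ to its hyperplane. The point $\mathrm{cg}(K)$ is an average of centroids of slices parallel to $K_w$, and the width of $K$ in direction $w$ is at most $(n+1)\ell_w$. So (7) gives
$$\|\mathrm{cg}(K_w)-\mathrm{cg}(K)\|_2\le\Lambda(n+1)\ell_w.$$

If both polytopes have positive volume, move along the segment from $\omega$ to $\omega'$. The volume stays positive. The volume and first moment are continuous and piecewise polynomial, and their derivatives are the corresponding integrals over the moving facets. Thus, except at finitely many points, the centroid has velocity
$$\sum_w(\omega'_w-\omega_w)\frac{|K_w|_{n-1}}{|K|}\big(\mathrm{cg}(K_w)-\mathrm{cg}(K)\big).$$
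Decomposing $K$ into pyramids gives $\sum_w\ell_w|K_w|_{n-1}=n|K|$. The speed is therefore at most $n(n+1)\Lambda\|\omega-\omega'\|_\infty$, and $n(n+1)\Lambda\le\Gamma_n$.

Finally, suppose $K(\omega)$ has zero volume. Then some constraint $w$ is tight on all of it, so it is itself a slice. As $\rho\downarrow0$, the levels of all slices of $K(\omega+\rho\mathbf1)$ normal to $w$ tend to $\omega_w$. By (7), $\mathrm{cg}(K(\omega+\rho\mathbf1))\to\mathrm{cg}(K(\omega))$. The bound passes to the limit. ∎

For a teaching instance, let $\mathcal N$ consist of the unit normals of the box, of all IRL constraints of all policies, and of a description of the teachable set. We obtain that description as follows. Write validity as $A_1R+A_2\Delta\le a_0$. By Farkas' lemma, the teachable set is cut out by $f^\top A_1R\le f^\top a_0$, where $f$ ranges over the extreme rays of $\{f\ge0:f^\top A_2=0\}$. Thus $\mathcal N$ depends only on $P$, $\gamma$, $\pi_T$ and the start state.

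**Theorem 3.** *If $\mathcal N$ is $\chi$-conditioned, the centroid strategy plays at most*
$$n\log_b\Big(1+\frac{R_{max}}{\delta_*}\Big)+O\big(n^2\log(2n\chi)\big)$$
*rounds. If $\gamma$ and the transition probabilities are rationals of at most $L$ bits, one may take $\log\chi\le(nL)^{O(1)}$.*

*Proof.* While $B^t$ is nonempty, put $\omega^t_w=\max_{R\in B^t}\langle w,R\rangle$, so that $B^t=K(\omega^t)$. Let $\rho=\delta_*/(\Gamma_n+2)$ and $\widetilde B^t=K(\omega^t+\rho\mathbf1)$. These relaxed polytopes are nested. Each contains a Euclidean ball of radius $\rho$ and lies in a cube of side $2(R_{max}+\rho)$.

Suppose round $t$ fails and $B^{t+1}$ is nonempty. Lemmas 8 and 9 give a $w\in\mathcal N$ with
$$\langle w,\mathrm{cg}(\widetilde B^t)\rangle\ge\omega^{t+1}_w+\delta_*-\Gamma_n\rho>\omega^{t+1}_w+\rho .$$
By Grünbaum's theorem, $|\widetilde B^{t+1}|\le|\widetilde B^t|/b$. A ball of radius $\rho$ has volume at least $(2\rho/\sqrt n)^n$. So at most $1+n\log_b(\sqrt n\,(1+R_{max}/\rho))$ rounds are played, which is the stated bound.

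For the last claim, each extreme ray $f$ has at most $n+1$ nonzero entries. By Cramer's rule, every member of $\mathcal N$ is proportional to an integer vector of $(nL)^{O(1)}$ bits. Each nonzero squared distance in Definition 3 is a ratio of Gram determinants of such vectors, divided by a squared norm. It is therefore at least $2^{-(nL)^{O(1)}}$. ∎

For a fixed environment, then, the original bound is correct to first order as $\epsilon\to0$. The additive term cannot be dropped.

**Corollary 1.** *Fix rationals $\gamma\in(0,1)$ and $\epsilon\in(0,\epsilon_0]$, and let $R_{max}=1/2$. There is a constant $c_1$ such that the following holds for all large $n$ and all $L\ge n^{c_1}$. Over instances with $n$ states and numbers of at most $L$ bits, the worst-case number of rounds of the centroid strategy is $\min\{2^n,L\}^{\Theta(1)}$. Two actions suffice for the lower bound.*

*Proof.* Theorems 2 and 3 give the upper bound. For the lower bound, let $(nH)^{c_2}$ bound the bit length in Theorem 1(d). Take $c_1=2c_2$ and $H=\lfloor\min\{2^{cn},L^{1/c_1}\}\rfloor$. ∎

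## Consequences for environment design

Zhang and Parkes extend their logarithmic bound to other changes of the environment, provided the teachable rewards form a convex set. Policy teaching satisfies this proviso, so Theorem 1 refutes the extension as well.

For policy teaching, a small change to the guess restores fast convergence without discarding evidence. Pick $\widehat R\in B^t$ such that $\mathrm{cg}(B^t+Z)\in\widehat R+Z$. After a failure, Lemma 8 places this centroid outside $B^{t+1}+Z$. Grünbaum's theorem then bounds the number of rounds by $1+n\log_b(1+3R_{max}/\delta_*)$. Enlarging the knowledge set in this way is a known remedy (Lobel, Paes Leme, and Vladu 2017; Liu, Paes Leme, and Schneider 2021). On the exponential instances of Theorem 1, it reduces $2^{\Omega(n)}$ rounds to $O(n)$.

Our example relies on finely tuned transitions and on payments at rarely visited states, so it says little about typical environments. We leave open the exact exponents in Corollary 1 and the worst case of the two-sided slack maximization heuristic.

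## Conclusions

Truthful evidence about irrelevant rewards can keep centroid-based elicitation failing for exponentially many rounds in a fixed two-action environment. For fixed discount and small slack, the worst-case delay is determined up to a polynomial by the number of states and the precision of the environment.
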